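# The price of non-negativity for a fixed observable operator model

Claude

*Autonomous unpublished manuscript*

## Abstract

Observable operator models (OOMs) describe more processes than hidden Markov models (HMMs), but a learnt OOM may predict negative probabilities. HMMs, quadratic OOMs and, more generally, hidden quantum Markov models are free of this defect. We ask how large such a model must be to come within $\varepsilon$ nats per symbol of *one fixed* OOM as $\varepsilon\to0$. For the familiar examples, polylogarithmic size is enough. We show that in general no power of $1/\varepsilon$ with a universal exponent is enough.

For every odd $q\ge5$ and every $\kappa<(q-2)/20$ we construct a stationary five-symbol OOM of dimension $q(q+1)/2$ for which every quantum model needs dimension $\Omega(\varepsilon^{-\kappa})$. An HMM with $O(\varepsilon^{-(q-1)/2})$ states suffices. For a four-symbol variant with a small reset rate and a generic test direction, the exponent for HMMs lies between $(q-2)/3$ and $(q-1)/3$, up to an arbitrarily small slack. The proof shows that small models depend smoothly on a product of random rotations, and that smooth non-negative models cannot reproduce certain zeros.

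## 1 Introduction

An OOM describes a symbol process by matrices whose entries may be negative. In their chapter on the efficiency sharpening algorithm, Jaeger, Zhao, Kretzschmar, Oberstein, Popovici and Kolling [14] name greater expressiveness as an advantage over HMMs. They also offer it as a possible reason for the higher training likelihoods they observe. On the other hand, most of their learnt models are invalid. As a way out they suggest *quadratic* OOMs, and they leave open which processes these can describe.

We prove a limit on how far this remedy, and its later generalizations, can go. We choose the process first and only then let the tolerated loss $\varepsilon$ of log-likelihood per symbol tend to zero. This is the situation of someone who fits larger and larger models to one source.

The usual evidence for the expressiveness of OOMs says little about this situation. The "probability clock" [13] has no exact HMM, yet $O(\ln(1/\varepsilon))$ states approximate it. One might therefore hope that every OOM can be traded for a non-negative model of polylogarithmic size, or at least of size $C\varepsilon^{-\kappa}$ with a universal $\kappa$. Both hopes fail:

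- For every $m\ge15$ there is a stationary five-symbol OOM of dimension at most $m$ for which every hidden quantum Markov model needs dimension at least $c\,\varepsilon^{-\sqrt m/40}$. This covers HMMs and quadratic OOMs. For these processes the order $\sqrt m$ of the exponent is correct.
- For every odd $q\ge3$ and every $\eta>0$ there is a $q$-dimensional quantum model for which the necessary number of HMM states lies between $c\,\varepsilon^{-(q-2)/3+\eta}$ and $C\varepsilon^{-(q-1)/3-\eta}$.
- The lower bounds also hold for the training likelihood of a globally optimal fit, in the limit of long training strings.

The constants $c,C$ depend on the process. We do not determine the largest exponent that is possible among all OOMs of dimension $m$.

The paper has two parts. Sections 2 to 4 introduce the models, state the results and discuss earlier work. Sections 5 to 9 prove the lower bounds. Auxiliary proofs and the upper bounds are in the appendices.

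## 2 Models That Cannot Become Negative

Let $O$ be a finite alphabet. For a word $\bar a=a_1\dots a_N$ and operators indexed by $O$ we write $\tau_{\bar a}=\tau_{a_N}\cdots\tau_{a_1}$. An $m$-dimensional OOM gives the word probabilities of a process as $P(\bar a)=\mathbf 1\tau_{\bar a}w_0$. Here the $\tau_a$ are real $m\times m$ matrices and $\mathbf 1$ is the row vector of ones. One requires $\mathbf 1w_0=1$, $\mathbf 1\sum_a\tau_a=\mathbf 1$, and $P(\bar a)\ge0$ for all words.

In the following models the last requirement holds automatically.

**Definition 1** *An* HMM with $n$ states *consists of non-negative $n\times n$ matrices $E_a$ with column-stochastic sum and a probability vector $\rho_0$. It defines $Q(\bar a)=\mathbf 1E_{\bar a}\rho_0$.*

*A* quantum model of dimension $n$ *(hidden quantum Markov model [15]) consists of completely positive maps $E_a$ on the complex $n\times n$ matrices with trace-preserving sum, and a density matrix $\rho_0$. It defines $Q(\bar a)=\operatorname{tr}E_{\bar a}\rho_0$.*

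A density matrix is positive semidefinite with trace one. A map is completely positive if it has the form $X\mapsto\sum_iB_iXB_i^*$; the $B_i$ are its Kraus operators. We do not require $Q$ to be stationary. Our HMMs emit on transitions. They include the state-emitting HMMs of [14], and can be put in that form with at most $|O|$ times as many states. Any model can be padded to a larger size.

**Proposition 1** *A process has a quantum model of dimension at most $n$ if it is described by an $n$-state HMM, by an $n$-dimensional norm-observable operator model [23], or by an $n$-dimensional quadratic OOM $Q(\bar a)=(\sigma\tau_{\bar a}w_0)^2$.*

The proof is in Appendix A; see [21] for closely related inclusions. We measure the loss of log-likelihood per symbol by

$$\operatorname{gap}(P,Q)=\liminf_{N\to\infty}\frac1N\sum_{\bar a\in O^N}P(\bar a)\ln\frac{P(\bar a)}{Q(\bar a)} .$$

## 3 From the Probability Clock to a Hard Process

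We first explain why the familiar examples are easy. Suppose that a stationary OOM has a rank-one "reset" operator, that a reset occurs almost surely, and that all other operators commute. The state then depends only on the symbol counts since the last reset.

An HMM can store these counts up to a total of $L$, and predict uniformly beyond that. The probability of $L$ steps without a reset obeys a linear recurrence and tends to zero, so it decays exponentially. Hence $O(\ln^{|O|-1}(1/\varepsilon))$ states achieve gap $\varepsilon$. This applies to the probability clock and to the non-quantum processes of [7].

We therefore use rotations that do not commute. Let $q\ge3$ be odd and $G=SO(q)$. Let $e_1,\dots,e_q$ be the unit vectors, and put $e=e_q$. For $i<q$, let $R_i(t)$ be the rotation in the plane of $e$ and $e_i$ with $R_i(t)e=\cos t\,e+\sin t\,e_i$. Let $U_0$ be the cyclic shift of coordinates, and let $U_1=U_0R_1(\arccos\frac35)$.

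The second ingredient is Choi's form. With indices taken cyclically in $\{1,2,3\}$, it is

$$\Phi(x,z)=\sum_{i=1}^3\bigl(x_i^2z_i^2+2x_i^2z_{i+1}^2-2x_ix_{i+1}z_iz_{i+1}\bigr).$$

This form is non-negative but is not a sum of squares of real polynomials [6]. On $\mathbb R^q$ it reads only the first three coordinates. Define a linear map $\Lambda$ on the real symmetric $q\times q$ matrices by $z^\top\Lambda(xx^\top)z=\Phi(x,z)$. It preserves positive semidefiniteness, and $\operatorname{tr}\Lambda(X)=3(X_{11}+X_{22}+X_{33})$.

**Definition 2** *For $0<\gamma<1$ and a unit vector $y$, define operators on the real symmetric $q\times q$ matrices by*

$$\begin{aligned}
\tau_aX&=\tfrac{1-\gamma}2\,U_aXU_a^\top\quad(a=0,1), &\qquad \tau_\ast X&=\tfrac\gamma{12}\Lambda(X),\\
\tau_!X&=\tfrac\gamma4(y^\top Xy)\,ee^\top, & \tau_\#X&=(\gamma\operatorname{tr}X-\operatorname{tr}\tau_\ast X-\operatorname{tr}\tau_!X)\,ee^\top .
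\end{aligned}$$

*The process $P_\ast$ uses all five symbols, with $y=e$. The process $P_y$ uses four symbols and is obtained by replacing $\tau_\ast$ with zero throughout. In both cases the word probabilities are $\operatorname{tr}\tau_{\bar a}w_0$, where $w_0$ is a density matrix fixed by $\sum_a\tau_a$.*

All operators preserve the positive semidefinite cone, and their sum preserves the trace. So $w_0$ exists, and in a basis of trace-one matrices we have a valid stationary OOM of dimension $q(q+1)/2$. From every state, the reset $\#$ has probability at least $\gamma/2$. The operators of $P_y$ are completely positive, so $P_y$ is a quantum model of dimension $q$.

Our main result is the following.

**Proposition 2** *Let $q\ge5$ be odd and $\beta>20/(q-2)$. There is $\gamma_0>0$ such that for each $0<\gamma\le\gamma_0$ there is $c>0$ with*

$$\operatorname{gap}(P_\ast,Q)\ge c\,n^{-\beta}$$

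*for every $n$ and every quantum model $Q$ of dimension $n$.*

To obtain the form given in the introduction, take the largest odd $q$ with $q(q+1)/2\le m$, and $\beta=21/(q-2)$. Then $q-2\ge\frac38(q+3)>\frac38\sqrt{2m}$, so $1/\beta>\sqrt m/40$.

Against HMMs we obtain a better exponent, and Choi's form is not needed.

**Proposition 3** *Let $q\ge3$ be odd and $\beta>3/(q-2)$. There is $\gamma_0>0$ such that for each $0<\gamma\le\gamma_0$ there is $c>0$ with $\operatorname{gap}(P,Q)\ge c\,n^{-\beta}$ for every $n$ and every $n$-state HMM $Q$. Here $P$ may be $P_\ast$ or any $P_y$.*

The next proposition, proved in Appendix C, shows how little room is left.

**Proposition 4** *Let $q\ge3$ be odd and $0<\gamma<1$.*

1. *For $P_\ast$ and for every $P_y$ there are $n$-state HMMs with gap $O(n^{-2/(q-1)})$.*
2. *For almost every $y$ and every $\beta'<3/(q-1)$ there are $n$-state HMMs whose gap to $P_y$ is $O(n^{-\beta'})$.*

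Finally, fitting the model to the string on which it is evaluated does not help. The proof is in Appendix D.

**Proposition 5** *In the setting of Proposition 2 or 3, let $S_N$ be the first $N$ symbols of a realization of the process $P$. Almost surely, for every $n$,*

$$\liminf_{N\to\infty}\frac1N\Bigl(\ln P(S_N)-\sup_Q\ln Q(S_N)\Bigr)\ge c\,n^{-\beta},$$

*where the supremum is over the respective models of size $n$.*

## 4 History and Related Work

Finite-dimensional processes without a finite HMM go back to Fox and Rubin [10]. The probability clock [13] is a simple example. The underlying criterion is the existence of an invariant polyhedral cone [12]. In [14] it is used to exhibit three-dimensional OOMs whose exact HMMs are arbitrarily large, with a different process for each size. Monràs and Winter [16] developed the corresponding theory for quantum models.

The closest earlier work is by Fanizza, Lumbreras and Winter [7]. They construct OOMs that have no exact quantum model, using cones that are not semialgebraic. They also show that exact HMMs for qubit processes with noise level $\varepsilon$ need $\Omega(\varepsilon^{-1/2})$ states, in the worst case over a rotation angle. They name approximate realization as an open direction. Proposition 2 gives a separation that survives approximation at a polynomial rate, for a process that preserves the ordinary semidefinite cone.

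Approximation by HMMs in divergence rate is treated algorithmically in [9]. Lower bounds on the distortion of unifilar models appear in [22]. Bounds from the rank of the process, as in [18], cannot exceed its dimension. We know of no earlier bound that grows as a power of $1/\varepsilon$ for unrestricted HMMs or quantum models approximating one fixed finite-dimensional process in this sense.

We borrow three ideas.

- Algebraic rotations mix exponentially fast, by Bourgain and Gamburd [3] and Benoist and de Saxcé [1].
- A small matrix-valued function correlates poorly with a large irreducible representation. This principle is used by Moore and Russell [17] and by Gowers and Hatami [11].
- A zero whose leading form is not a sum of squares obstructs smooth sum-of-squares representations [2]. Scheiderer [20] and Fawzi [8] use such obstructions to rule out exact semidefinite descriptions of convex sets.

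## 5 Overview of the Lower Bound

Between two resets, our processes depend on the symbols $0,1$ only through products of rotations. A run of logarithmic length produces an almost uniform rotation, and for small $\gamma$ such runs are not very rare.

We show that a small model, averaged over runs with the same product, depends smoothly on that product. We then move several runs by one small angle each. On this scale a quantum model looks like a sum of squares of polynomials in the angles, whereas $P_\ast$ looks like Choi's form. An HMM looks like a sum of products of non-negative univariate polynomials, whereas $P_y$ looks like $(s_1+s_2)^2$.

We treat Proposition 3, case (H), and Proposition 2, case (Q), together.

| | (H) | (Q) |
|---|---|---|
| number $r$ of angles | 2 | 6 |
| order $b$ of the zero | 2 | 4 |
| codimension $j$ of the zero | 1 | 6 |
| size exponent $\zeta$ | $1+\eta$ | 2 |

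**Operators.** In case (H), an operator is a real $n\times n$ matrix. It is *positive* if its entries are non-negative, and its *mass* is their sum. We write $\operatorname{tr}$ for the sum of the entries of a vector, and $\mathbb U$ for the all-ones matrix.

In case (Q), an operator $A$ is a linear map on $n\times n$ matrices, and *positive* means completely positive. This holds exactly when the Choi matrix $J(A)=\sum_{i,l}A(e_ie_l^\top)\otimes e_ie_l^\top$ is positive semidefinite. If $J(A)=BB^*$, the reshaped columns of $B$ are Kraus operators [5]. The mass is $\operatorname{tr}J(A)=\operatorname{tr}A(I)$, and $\mathbb U$ is defined by $J(\mathbb U)=I$.

In both cases $|A|$ denotes the Frobenius norm. In case (Q) it equals $|J(A)|$. A positive operator has $|A|\le\operatorname{mass}A$, and its mass is at most $n$ if it does not increase the trace. Also $|\mathbb U|=n$.

**The group.** Integrals, densities and volumes on $G$ refer to Haar probability measure. For an irreducible unitary representation $\pi$, let $d_\pi$ be its dimension and $|\pi|$ the largest entry of its highest weight. Appendix B derives the following from known results.

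**Proposition 6** *There are $c,C,\nu>0$, depending only on $q$, with these properties.*

1. *$d_\pi\ge c|\pi|^{q-2}$, and $\sum_{|\pi|\le x}d_\pi^2\le Cx^{q^2}$ for $x\ge1$.*
2. *The $i$-th derivative of $t\mapsto\pi(gR_l(\pm t)g')$ has operator norm at most $|\pi|^i$.*
3. *For each $\ell$, a uniform word $v\in\{0,1\}^\ell$ can be coupled with a uniform $g\in G$ so that $\mathbb E\|U_v-g\|\le Ce^{-\nu\ell}$.*

**Parameters.** Fix $0<\eta\le1/10$. Choose integers $D,K_0,K$ and then $\gamma_0$, in this order, such that

$$2\eta D\ge12q^2+26,\qquad \eta K_0>4(2D+q^2),\qquad \eta(K-K_0)\ge11(K_0+1),\qquad -60K\ln(1-\gamma_0)\le\eta\nu. \tag{1}$$

Fix $\gamma\le\gamma_0$. The process is now fixed. Only the following scales of the analysis depend on $n$:

$$\ell=\lceil10\nu^{-1}\ln n\rceil,\qquad k=n^{\zeta/(q-2)+\eta},\qquad\delta=n^{-\eta}/k. \tag{2}$$

From here on, $c$ and $C$ may depend on the fixed parameters, but not on $n$, the model or its state. By padding, it suffices to treat large $n$.

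## 6 From Words to Rotations

Start the process from any density matrix, and the model from any state $\rho$. We look at windows of the form

$$\text{(H)}\quad\#\,v_1\cdots v_{2K}\,!\qquad\qquad\text{(Q)}\quad\#\,v_1\cdots v_{3K}\ast v_{3K+1}\cdots v_{6K}\,!$$

with $v_i\in\{0,1\}^\ell$. Their length $W$ is $O(\ln n)$.

Split $\mathbf g\in G^{rK}$ into $r$ consecutive groups of $K$ elements. Let $\mathbf h(\mathbf g)=(h_1,\dots,h_r)$ collect their products $h_i=g_{iK}\cdots g_{(i-1)K+1}$. Put

$$\text{(H)}\quad p(\mathbf h)=\langle y,h_2h_1e\rangle^2,\qquad\qquad\text{(Q)}\quad p(\mathbf h)=\Phi(h_3h_2h_1e,\;h_4^\top h_5^\top h_6^\top e).$$

By Definition 2, such a window has probability $\omega\,2^{-rK\ell}\,p(\mathbf h(U_{v_1},\dots,U_{v_{rK}}))$. The factor $\omega$ does not depend on the $v_i$, and by (1)

$$1\ge\omega\ge\tfrac{\gamma^3}{96}(1-\gamma)^{6K\ell}\ge c\,n^{-\eta}.$$

The size of the error that we are going to find is

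$$\Delta=\omega\,\delta^{b+j}.$$

In both cases (2) gives $\Delta\ge c\,n^{-9}$. Terms of order $n^{-10}$ are therefore negligible against $\Delta$.

Let $\phi_v$ be the density of $g$ given $v$ in the coupling of Proposition 6(3). We randomize the observed window. If it has the above form, we replace each $v_i$ independently by an element $g_i$ with density $\phi_{v_i}$. Otherwise we output a dummy value. Under $P$ and $Q$ this gives sub-probability densities $f_P$ and $f_Q$ on $G^{rK}$.

Under the coupling, $f_P(\mathbf g)$ is the conditional expectation of $\omega\,p(\mathbf h(U_{v_1},\dots,U_{v_{rK}}))$ given $\mathbf g$. Since $p\circ\mathbf h$ is Lipschitz,

$$\int|f_P-f_0|\le Cn^{-10},\qquad\text{where } f_0=\omega\,p\circ\mathbf h. \tag{3}$$

On the side of the model, put $F(g)=\sum_v\phi_v(g)E_v$. This operator is positive, and $\int F$ does not increase the trace. Define the multilinear form

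$$\begin{aligned}\text{(H)}\quad& M(A_1,A_2)=\operatorname{tr}E_!A_2A_1E_\#\rho,\\ \text{(Q)}\quad& M(A_1,\dots,A_6)=\operatorname{tr}E_!A_6A_5A_4E_\ast A_3A_2A_1E_\#\rho .\end{aligned}$$

Then $f_Q(\mathbf g)$ is the value of $M$ at $A_i=F(g_{iK})\cdots F(g_{(i-1)K+1})$. We also have $|M(A_1,\dots,A_r)|\le n^4\prod_i|A_i|$.

## 7 Small Models Are Smooth

For an operator-valued function $H$ on $G$ put $\hat H(\pi)=\int H(g)\otimes\pi(g)\,dg$. This transform turns convolutions into products. Plancherel's formula reads $\sum_\pi d_\pi|\hat H(\pi)|^2=\int|H|^2$.

A model may concentrate much of its mass on a few words. We first separate off this part.

**Proposition 7** *Fix $0<\theta<1$; constants may also depend on $\theta$. There is a decomposition $f_Q=f_1+f_2+f_3$ into non-negative functions with the following properties.*

1. *The image of $f_1$ under $\mathbf h$ has density $M(H(h_1),\dots,H(h_r))$, where $H$ takes positive values and*
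$$|\hat H(\pi)|\le Cn\sqrt{d_\pi}\,\min\{1,(n^\zeta/d_\pi)^{K_0/2}\}. \tag{4}$$
2. *$f_2$ vanishes outside a set $\mathcal B$ that satisfies $\operatorname{vol}(\mathcal B\cap\mathbf h^{-1}Z)\le\theta\operatorname{vol}Z+2n^{-10}$ for all measurable $Z\subset G^r$.*
3. *$\int f_3\le Cn^{-10}$.*

*Proof in case (Q).* Call $g$ heavy if $\operatorname{mass}F(g)>6Kn/\theta$. By Markov's inequality, the heavy elements have volume at most $\theta/(6K)$. Let $\mathcal B$ be the set where some $g_i$ is heavy. Since $K\ge2$, each single $g_i$ is independent of $\mathbf h$, which gives the volume bound. Take $f_2=f_Q1_{\mathcal B}$ and $f_3=0$.

Let $F_{\rm lo}$ be zero on heavy elements and equal to $F$ elsewhere. Then the image of $f_1$ has the stated form, with $H$ the $K$-fold convolution of $F_{\rm lo}$. We have $\int|F_{\rm lo}|^2\le6Kn^2/\theta$, so Plancherel's formula gives

$$|\hat H(\pi)|\le|\hat F_{\rm lo}(\pi)|^K\le C(n^2/d_\pi)^{K/2}.$$

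Also $|\hat H(\pi)|\le\sqrt{d_\pi}\int|H|\le n\sqrt{d_\pi}$. Together these imply (4).

*Proof in case (H).* Call an entry of $F(g)$ low if it is at most $n^\eta$, and high otherwise. Call it tiny if it is below $n^{-11}$. Write $F=F_{\rm lo}+F_{\rm hi}$ accordingly.

Expand $f_Q$ as a sum over hidden paths. Let $f_1$ collect the paths that use at least $K_0$ low entries in each of the two groups. Among the other paths, let $f_3$ collect those that use a tiny entry, and $f_2$ the rest.

The tiny entries in a column of $F(g)$ sum to at most $n^{-10}$. All other factors integrate to substochastic matrices. Hence $\int f_3\le2Kn^{-10}$.

If $f_2(\mathbf g)>0$, then in one group the matrix product has an entry of size at least $n^{\eta(K-K_0)-11K_0}\ge n^{11}$. The mass of such a product has integral at most $n$. So $\mathcal B=\{f_2>0\}$ has volume at most $2n^{-10}$.

The function $H$ is a sum of at most $2^K$ convolutions of $F_{\rm lo}$ and $F_{\rm hi}$, each with at least $K_0$ low factors. View a Fourier coefficient as an $n\times n$ array of blocks of size $d_\pi$. Let $\|\cdot\|_{\rm col}$ be the largest column sum of the operator norms of the blocks. This norm is submultiplicative, and it is at most 1 on $\hat F_{\rm lo}(\pi)$ and $\hat F_{\rm hi}(\pi)$.

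An entry of $F_{\rm lo}$ with integral $\mu$ has squared $L^2$-norm at most $n^\eta\mu$. By Plancherel's formula its block has norm at most $(n^\eta\mu/d_\pi)^{1/2}$. The numbers $\mu$ in a column sum to at most 1, so Cauchy–Schwarz gives

$$\|\hat F_{\rm lo}(\pi)\|_{\rm col}\le(n^{1+\eta}/d_\pi)^{1/2}.$$

Since $|\cdot|\le n\sqrt{d_\pi}\,\|\cdot\|_{\rm col}$, we obtain (4). ∎

**Proposition 8** *The function $H$ has a continuous version with positive values. Along every curve $h(t)=gR_l(\pm t)g'$ it satisfies*

$$\Bigl|\frac{d^i}{dt^i}H(h(t))\Bigr|\le Cn^{1+2q^2}k^i\qquad(0\le i\le2D,\ t\in\mathbb R).$$

*Proof.* Apply the inversion formula $f(h)=\sum_\pi d_\pi\operatorname{tr}(\hat f(\pi)\pi(h)^*)$ to each entry of $H$. By Cauchy–Schwarz and Proposition 6(2), the $i$-th derivative of the term belonging to $\pi$ has norm at most $d_\pi^{3/2}|\pi|^i|\hat H(\pi)|$.

By (4) and Proposition 6(1), the terms with $|\pi|\le k$ contribute at most $Cnk^{q^2+i}$. This has the required size, because $k\le n^2$.

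From (2) and $k\le n^2$ we get $n^\zeta=k^{q-2}n^{-\eta(q-2)}\le k^{q-2-\eta/2}$. Thus $n^\zeta/d_\pi\le C|\pi|^{-\eta/2}$ whenever $|\pi|>k$. These terms contribute at most

$$Cn\sum_{|\pi|\ge1}d_\pi^2\,|\pi|^{2D-\eta K_0/4}\le Cn,$$

by (1) and summation over dyadic ranges of $|\pi|$. All series converge uniformly. The continuous version is positive everywhere, since the positive operators form a closed cone. ∎

## 8 Smooth Models Miss the Zeros

We now choose the small angles. The local shape of the process will be

$$\text{(H)}\quad p_0(s)=(s_1+s_2)^2,\qquad\qquad\text{(Q)}\quad p_0(s)=\Phi\bigl((s_1,s_2,s_3),(s_6,s_5,s_4)\bigr).$$

**Proposition 9** *For small $\delta$ there are a set $Z\subset G^r$ and a random tuple of curves $h_1(t),\dots,h_r(t)$ of the kind in Proposition 8 with the following properties. Write $\mathbf h_s=(h_1(\delta s_1),\dots,h_r(\delta s_r))$. With a constant $C_1\ge1$ that depends only on $q$:*

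1. *$\operatorname{vol}Z\le C_1\delta^j$, and $p\le C_1\delta^b$ on $Z$.*
2. *$|p(\mathbf h_s)-\delta^bp_0(s)|\le C_1\delta^{b+2}$ for all $s\in[-1,1]^r$.*
3. *If $s$ is uniform on $[-1,1]^r$ and independent of the curves, then $\mathbf h_s$ lies in $Z$ and has density at most $C_1\delta^{-j}$.*

*Proof.* Consider case (Q). Choose independently and uniformly $g_1,g_2\in G$, an element $u$ of the stabilizer of $e$, and an element $u'$ of the subgroup fixing $e_1,e_2,e_3$. Put

$$h_1(t)=g_1R_1(t)u,\qquad h_2(t)=g_2R_2(t)g_1^{-1},\qquad h_3(t)=u'R_3(t)g_2^{-1}.$$

At the angles $t_i=\delta s_i$, the first three coordinates of $x=h_3h_2h_1e$ are

$$(\sin t_1,\ \cos t_1\sin t_2,\ \cos t_1\cos t_2\sin t_3)=(t_1,t_2,t_3)+O(\delta^3).$$

Their joint density is $O(\delta^{-3})$. The direction of the remaining $q-3\ge2$ coordinates is uniform and independent of them. For a uniform point on the sphere, the first three coordinates have a positive continuous density near zero. So $x$ has density $O(\delta^{-3})$ on the sphere.

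Because of the factor $u$, the product $h_3h_2h_1$ has the same density bound on $G$. The elements $h_1,h_2$ are uniform, independent of each other and independent of this product. Hence the triple $(h_1,h_2,h_3)$ has density $O(\delta^{-3})$.

Let $(h_6^\top,h_5^\top,h_4^\top)$ be an independent copy of this triple of curves. Let $Z$ be the set where all six coordinates read by $\Phi$ are at most $\delta$ in modulus. The three claims follow.

In case (H), fix $g_0\in G$ with $g_0e_1=y$, and let $u'$ be uniform in the stabilizer of $e_1$. Put $h_1(t)=g_1R_1(t)u$ and $h_2(t)=g_0u'R_1(t)g_1^{-1}$. Then $\langle y,h_2h_1e\rangle=\sin(t_1+t_2)$, which has density $O(\delta^{-1})$. The same argument applies with $Z=\{|\langle y,h_2h_1e\rangle|\le2\delta\}$. ∎

**Proposition 10** *There is $c_1>0$, depending only on $q$ and $D$, such that for large $n$*

$$\int_Z\bigl|M(H(h_1),\dots,H(h_r))-\omega\,p(\mathbf h)\bigr|\,d\mathbf h\ge c_1\Delta .$$

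*Proof.* We first define a cone $\mathcal K$ of polynomials. In case (Q) it consists of the sums of squares of total degree at most $12D$. In case (H) it consists of the finite sums of products $\varphi(s_1)\psi(s_2)$, where $\varphi,\psi$ are non-negative on $\mathbb R$ and have degree at most $2D$.

In each case, the generators with mean one on the cube form a compact set. Its convex hull is compact and omits zero, so $\mathcal K$ is closed.

The polynomial $p_0$ is not in $\mathcal K$. In case (Q) this is Choi's result. In case (H), every term in a representation of $(s_1+s_2)^2$ would satisfy $\varphi(s)\psi(-s)\equiv0$, and would thus be zero. Consequently there is $c_0>0$, depending only on $D$, such that for $s$ uniform on the cube

$$\mathbb E_s|\Psi(s)-p_0(s)|\ge c_0\qquad\text{for all }\Psi\in\mathcal K. \tag{5}$$

Now fix the curves and put $H_i(s)=H(h_i(\delta s))$ for real $s$. By Proposition 8, the derivative of order $2D$ is bounded on the whole line by $\xi=Cn^{1+2q^2-2\eta D}$. Define

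$$A_i(s)=\sum_{l<2D}H_i^{(l)}(0)\frac{s^l}{l!}+\xi s^{2D}\,\mathbb U .$$

The Taylor remainder has norm at most $\xi s^{2D}$, and in case (Q) its Choi matrix is Hermitian. So $A_i(s)-H_i(s)$ is positive, and therefore $A_i(s)$ is positive for *every* real $s$.

On $[-1,1]$ we have $|A_i-H_i|\le2n\xi$ and $|A_i|,|H_i|\le Cn^{2+2q^2}$. Put $\Psi(s)=M(A_1(s_1),\dots,A_r(s_r))$. Replacing one argument at a time gives, on the cube,

$$|\Psi(s)-M(H_1(s_1),\dots,H_r(s_r))|\le Cn^{16+12q^2-2\eta D}\le Cn^{-10}. \tag{6}$$

We claim that $\Psi\in\mathcal K$. In case (H), this follows by summing over the hidden state between $A_1$ and $A_2$.

In case (Q) we use the matrix Fejér–Riesz theorem [19]: a matrix polynomial in one variable that is positive semidefinite on $\mathbb R$ equals $B(s)B(s)^*$ there, for some complex matrix polynomial $B$. Applied to $J(A_i(s))$, it shows that $A_i(s)$ has Kraus operators that are polynomials in $s$. Insert these into $M$, together with Kraus operators for $E_\#,E_\ast,E_!$ and a spectral decomposition of $\rho$. This writes $\Psi$ as a sum of squared moduli of polynomials. Its degree is at most $12D$, which proves the claim.

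Apply (5) to $\Psi/(\omega\delta^b)$, and use (6) and Proposition 9(2). For large $n$ we obtain

$$\mathbb E_s\bigl|M(H_1(s_1),\dots,H_r(s_r))-\omega\,p(\mathbf h_s)\bigr|\ge\omega\delta^b(c_0-C_1\delta^2)-Cn^{-10}\ge\tfrac12c_0\,\omega\delta^b .$$

Averaging over the curves and using Proposition 9(3) gives the assertion with $c_1=c_0/(2C_1)$. ∎

## 9 From One Window to the Likelihood Gap

We can now prove Propositions 2 and 3. Choose $0<\theta<1$ such that $21C_1^2\sqrt\theta<c_1$. This is not circular, since $c_1$ and $C_1$ do not depend on $\theta$. We claim that for large $n$

$$\int\bigl(\sqrt{f_P}-\sqrt{f_Q}\bigr)^2>\theta\Delta. \tag{7}$$

Suppose not, and put $\chi=\sqrt{f_Q}-\sqrt{f_0}$. By (3), $\int(\sqrt{f_P}-\sqrt{f_0})^2\le\theta\Delta$ for large $n$. Hence $\int\chi^2\le4\theta\Delta$.

Let $Z'=\mathbf h^{-1}Z$. Propositions 9(1) and 7(2) give

$$\int_{Z'}f_0\le C_1^2\Delta,\qquad\int_{Z'\cap\mathcal B}f_0\le2C_1^2\theta\Delta .$$

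We have $|f_Q-f_0|\le2|\chi|\sqrt{f_0}+\chi^2$ and $f_Q\le2f_0+2\chi^2$. It follows that

$$\int_{Z'}|f_Q-f_0|\le(4C_1\sqrt\theta+4\theta)\Delta,\qquad\int_{Z'}f_2\le(4C_1^2+8)\theta\Delta .$$

Also $\int f_3\le\theta\Delta$ for large $n$. Adding these bounds gives

$$\int_{Z'}|f_1-f_0|\le21C_1^2\sqrt\theta\,\Delta<c_1\Delta .$$

Passing to images under $\mathbf h$ cannot increase this distance. This contradicts Proposition 10 and proves (7).

Randomizing an observation cannot increase the Hellinger distance. So (7) implies that, from any pair of starting states,

$$\sum_{\bar a\in O^W}\sqrt{P(\bar a)Q(\bar a)}\le1-\tfrac12\theta\Delta\le1-c\,n^{-\eta}\delta^{b+j}.$$

Conditioning on an observed past changes only the starting states. We may therefore multiply this bound over consecutive windows, which yields

$$\sum_{\bar a\in O^N}\sqrt{P(\bar a)Q(\bar a)}\le e^{-(N-W)\varepsilon_n/2},\qquad\varepsilon_n=\frac{c\,n^{-\eta}\delta^{b+j}}{\ln n}. \tag{8}$$

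By Jensen's inequality, $\sum P\ln(P/Q)\ge-2\ln\sum\sqrt{PQ}$. Hence $\operatorname{gap}(P,Q)\ge\varepsilon_n$.

By (2), the power of $1/n$ in $\varepsilon_n$ is

$$(b+j)\Bigl(\frac{\zeta}{q-2}+2\eta\Bigr)+\eta .$$

As $\eta\to0$, this tends to $20/(q-2)$ in case (Q) and to $3/(q-2)$ in case (H). Choosing $\eta$ at the outset so that it is less than $\beta$ completes both proofs. ∎

## 10 Discussion

The greater expressiveness of OOMs can show up in the likelihood of a single fixed source. On $P_\ast$, models that are non-negative by construction in the sense of Section 2 close the gap no faster than $n^{-O(1/\sqrt m)}$. By Proposition 5, this is not a matter of local optima. It also limits every procedure that repairs a learnt OOM by converting it to such a model. We make no claim that the data sets in [14] behave in this way.

The exponent has a simple reading. Following a rotation at resolution $\delta$ requires representations of dimension about $\delta^{-(q-2)}$. Failing to do so spoils the probabilities near a zero of order $b$ and codimension $j$, which costs about $\delta^{b+j}$. Proposition 4(2) shows that for HMMs and generic $P_y$ this accounting is right, apart from the difference between $q-2$ and $q-1$.

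We have not closed that difference, nor the larger constant factor in the exponent for quantum models. The threshold $\gamma_0$ depends on a spectral gap that we do not compute.

## Appendix A: Proof of Proposition 1

For an HMM, use diagonal density matrices and the Kraus operators $\sqrt{(E_a)_{il}}\,e_ie_l^\top$. A norm-observable model has $Q(\bar a)=\|\tau_{\bar a}w_0\|^2$ with $\sum_a\tau_a^\top\tau_a=I$. This is the case of one Kraus operator per symbol.

For a quadratic OOM, restrict to the span of the vectors $\tau_{\bar a}w_0$. Consider the positive semidefinite forms $V_l(w)=\sum_{\bar b\in O^l}(\sigma\tau_{\bar b}w)^2$. Since $Q$ is a process, $V_l(\tau_{\bar a}w_0)=Q(\bar a)$ for all $l$. The forms are thus bounded on a basis, and hence bounded.

A limit point $V$ of their Cesàro means satisfies $\sum_aV(\tau_aw)=V(w)$ and $V(\tau_{\bar a}w_0)=Q(\bar a)$. Its null space is invariant under all $\tau_a$. On the quotient, with the inner product given by $V$, we have a norm-observable model. ∎

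## Appendix B: Proof of Proposition 6

We use standard representation theory [4]. Write $q=2l+1$. The highest weights are the integer vectors $\lambda_1\ge\dots\ge\lambda_l\ge0$. The positive roots take the values $\lambda_i$ and $\lambda_i\pm\lambda_{i'}$ for $i<i'$. By Weyl's formula, $d_\pi$ is a product over these $l^2$ roots, and each factor is comparable to one plus the value of the root. This gives the upper bound in part 1.

The values $\lambda_1$ and $\lambda_1+\lambda_i$, for $i\ge2$, are at least $\lambda_1$. For each $i\ge2$, one of $\lambda_1-\lambda_i$ and $\lambda_i$ is at least $\lambda_1/2$. These are $2l-1=q-2$ roots, which gives the lower bound.

A plane rotation is conjugate to a rotation in the first coordinate of the maximal torus. All weights have entries of modulus at most $\lambda_1$. This proves part 2.

For part 3 we use the theorem of Benoist and de Saxcé [1] in the following form. Let a symmetric, finitely supported probability measure on $SO(q)$, with $q\ge3$ odd, be carried by matrices with algebraic entries that generate a dense subgroup. Then its averaging operator has norm less than one on the mean-zero functions in $L^2(G)$.

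Put $\mathcal Tf(g)=\frac12\sum_af(U_a^{-1}g)$. The operator $(\mathcal T^q)^*\mathcal T^q$ averages over the rational matrices $U_v^{-1}U_{v'}$ with $v,v'\in\{0,1\}^q$. Among them are the rotations by $\arccos\frac35$ in all planes of adjacent coordinates. These have infinite order, so they generate a dense subgroup. Hence $\mathcal T^\ell$ has norm at most $Ce^{-c\ell}$ on mean-zero functions.

Let $u$ be uniform in the ball of radius $\varrho$ about the identity. The density of $U_vu$ is within $Ce^{-c\ell}\varrho^{-\dim G/2}$ of 1 in $L^2$, and hence in $L^1$. A maximal coupling of $U_vu$ with a uniform $g$ gives

$$\mathbb E\|U_v-g\|\le\varrho+Ce^{-c\ell}\varrho^{-\dim G/2}.$$

Take $\varrho=e^{-\nu\ell}$ with $\nu$ small. ∎

## Appendix C: Proof of Proposition 4

Part 1 is the polyhedral cone construction of [12], applied after adding noise. Take a $\varrho$-net $z_1=e,z_2,\dots$ of the unit sphere with $O(\varrho^{-(q-1)})$ points. Put $\lambda=q\varrho^2<1$ and

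$$\mathcal N(X)=(1-\lambda)X+\lambda\operatorname{tr}(X)I/q .$$

For every density matrix $X$, the matrix $\mathcal N(X)$ is a convex combination of the $z_iz_i^\top$. To see this, test against a symmetric matrix $A$. After subtracting a multiple of $I$, we may assume that its largest eigenvalue is zero. Let $z_i$ be within $\varrho$ of a unit null vector of $A$. Then

$$z_i^\top Az_i\ge-\varrho^2\|A\|\ge\varrho^2\operatorname{tr}A\ge\operatorname{tr}(A\,\mathcal N(X)).$$

So no hyperplane separates $\mathcal N(X)$ from the $z_iz_i^\top$.

*Part 1.* Write $\mathcal N\tau_a(z_iz_i^\top)=\sum_l(E_a)_{li}z_lz_l^\top$ with non-negative coefficients, and expand $\mathcal Nw_0$ in the same way. Taking traces shows that this defines an HMM. All maps involved preserve positive semidefiniteness, so $Q(\bar a)\ge(1-\lambda)^{N+1}P(\bar a)$ for every word of length $N$. The gap is therefore $O(\varrho^2)$.

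*Part 2.* Let $L\lambda\le\frac12$. We use states $(z,l)$, with $z$ in the net and $0\le l\le L$, and one overflow state in which the model starts.

Every state emits each of $0,1$ with probability $(1-\gamma)/2$. On such a symbol $a$, a state $(z,l)$ with $l<L$ moves to $(z',l+1)$, where $\mathbb E\,z'z'^\top=\mathcal N(U_azz^\top U_a^\top)$. All other states move to overflow. Put

$$\hat p=\tfrac1q+(1-\lambda)^{-l}\bigl(\langle y,z\rangle^2-\tfrac1q\bigr)$$

in the state $(z,l)$, and $\hat p=1$ in overflow. The symbol $!$ is emitted with probability $\frac\gamma4\max(\hat p,0)$, and $\#$ with the remaining probability. Both lead to $(e,0)$. Outside overflow we have $\langle y,z\rangle^2-2L\lambda\le\hat p\le2$.

Consider a run $v\in\{0,1\}^l$, with $l\le L$, that follows $!$ or $\#$. The map $\mathcal N$ commutes with rotations, so the conditional mean of $\hat p$ is the true value $p=\langle y,U_ve\rangle^2$. The model uses $\tilde p=\mathbb E\max(\hat p,0)$ in its place. Thus $p\le\tilde p\le2$, and this also holds in overflow. The relative entropy of the next symbol is therefore at most

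$$\gamma\ln\frac{1-p/4}{1-\tilde p/4}\le\frac\gamma2(\tilde p-p).$$

Outside overflow, $\tilde p-p\le2L\lambda\,\Pr(\langle y,z\rangle^2\le2L\lambda)$. The laws of $v$ and $z$ do not depend on $y$. Averaging over a uniform $y$ and using Fatou's lemma bounds the mean gap by $C(L\lambda)^{3/2}+(1-\gamma)^L$.

Take $\varrho=2^{-i}$ and $L=\lceil3i/\gamma\rceil$ for large $i$. The model has $O(i\,2^{i(q-1)})$ states and mean gap $O(i^{3/2}2^{-3i})$. By Markov's inequality and the Borel–Cantelli lemma, for almost every $y$ the gap is at most $i^42^{-3i}$ for all large $i$. This implies the claim. ∎

## Appendix D: Proof of Proposition 5

By padding, it suffices to treat large $n$. Fix $0<\lambda<1$. For a model $Q$, let $Q'$ have the operators $E'_a=(1-\lambda)E_a+\lambda\mathbb U/(n|O|)$. Mix its initial state with the uniform state in the same proportion.

For all models $\tilde Q$ in a neighbourhood of $Q$, the differences $E'_a-(1-\lambda)\tilde E_a$ are positive, and so is the corresponding difference of initial states. Hence $(1-\lambda)^{N+1}\tilde Q(\bar a)\le Q'(\bar a)$ for all words of length $N$. The parameter set is compact, so finitely many models $Q'$ dominate all models in this sense.

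For each of them and each $\varepsilon<\varepsilon_n$, Markov's inequality and (8) give

$$\Pr\bigl(Q'(S_N)\ge e^{-N\varepsilon}P(S_N)\bigr)\le e^{N\varepsilon/2}\,e^{-(N-W)\varepsilon_n/2}.$$

This is summable in $N$. By the Borel–Cantelli lemma, the lower limit in Proposition 5 is almost surely at least $\varepsilon+\ln(1-\lambda)$. Let $\varepsilon\to\varepsilon_n$ and $\lambda\to0$ along sequences. ∎
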